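# A SHORT PROOF OF THE STATIONARITY THEOREM FOR A SECOND ORDER AUGMENTED LAGRANGIAN METHOD ON MATHEMATICAL PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andreani, Secchin, and Silva studied the feasible accumulation points of the second order augmented Lagrangian method ALGENCAN-SECOND on mathematical programs with complementarity constraints (MPCCs). They showed that such a point is strongly stationary if MPCC-RCPLD holds there and the multipliers of the complementarity constraint have a bounded subsequence along the iterates approaching it. Otherwise it is Mordukhovich stationary, provided that MPCC-LICQ holds and the tolerance in the approximate Hessian is $O(1/\sqrt{\rho_k})$, where $\rho_k$ is the penalty parameter. We give a short, self-contained proof of this theorem for $C^2$ data, covering equality, inequality, and box constraints at once. Two elementary inequalities replace the first order analysis that the original proof takes from the literature, and the direction of negative curvature is given by a formula. The proof also shows that the hypothesis on the tolerance is unnecessary.

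**Key words.** mathematical programs with complementarity constraints, augmented Lagrangian methods, second order methods, M-stationarity

**AMS subject classifications.** 90C30, 90C33, 65K05

## 1. Introduction

We consider the problem

$$
\text{(MPCC)}\qquad
\begin{aligned}
\min\quad & f(x)\\
\text{s.t.}\quad & H(x)=0,\quad G(x)\le 0,\quad x\in\Omega,\\
& g(x)\ge 0,\quad h(x)\ge 0,\quad g(x)^th(x)\le 0,
\end{aligned}
$$

where $f:\mathbb R^n\to\mathbb R$, $H:\mathbb R^n\to\mathbb R^q$, $G:\mathbb R^n\to\mathbb R^s$, and $g,h:\mathbb R^n\to\mathbb R^m$ are of class $C^2$. The set $\Omega=\{x\mid \ell\le x\le u\}$ is a box, whose bounds may be infinite.

Such problems model bilevel and equilibrium situations [16]. The Mangasarian–Fromovitz condition fails at all their feasible points, so they have their own constraint qualifications, among them MPCC-LICQ and the weaker MPCC-RCPLD [11, 17]. They also have their own scale of weak, Clarke, Mordukhovich, and strong (W-, C-, M-, and S-) stationarity.

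Izmailov, Solodov, and Uskov [14] proved that feasible accumulation points of the augmented Lagrangian method ALGENCAN [1] are C-stationary under MPCC-LICQ. For other methods, second order information was known to improve on C-stationarity. This idea goes back to Fukushima and Pang [9] and Scholtes [18], and was developed for penalty, elastic mode, and partial augmented Lagrangian methods in [7, 12, 13, 15]. Andreani, Secchin, and Silva [6] carried it over to ALGENCAN-SECOND [2], which penalizes every constraint except the box. Their main result, [6, Theorem 3.2], is our subject. Later work includes sequential optimality conditions for MPCCs [4] and methods that keep complementarity inside the subproblems [8, 10].

The hard part of that theorem is M-stationarity under MPCC-LICQ. Its proof in [6] has four stages.

1. Convergence of the MPCC multipliers and C-stationarity are taken from the proof of [14, Theorem 3.2].
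2. A case analysis on the limit of $\mu-\rho g_j$ shows that, if two multipliers of a biactive pair are negative, the penalties on that pair switch off.
3. Unit vectors are selected in a sequence of moving subspaces, and uniqueness of multipliers is used to argue that their limit has negative curvature.
4. The argument is revisited for box constraints and for general constraints.

In this paper stage 1 is proved directly. Let $\sigma$ be the multiplier of $g^th\le0$. Each product $\sigma g_ih_i$ has an obvious upper bound, and their sum has an obvious lower bound. Hence each product is small, whatever the signs of $g_i$ and $h_i$, and convergence of the multipliers follows.

The same estimate gives $\sigma^2/\rho\to0$ when $\sigma\to\infty$. This yields both the Clarke sign condition and stage 2, with no cases and with a rate that makes the tolerance hypothesis of [6] superfluous. Stage 3 becomes an explicit combination of two vectors of a dual basis, and stage 4 is not needed.

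Several ingredients are borrowed. The MPCC multipliers and the C-stationarity statement come from [14]. The source of negative curvature, namely the cross term in the Hessian of $g_jh_j$, is the one used in [6, 18]. The property $\sigma g^th\to0$ is of the kind required by the complementary approximate KKT condition of [5]. For the MPCC-RCPLD part we follow, as [6] does, the Carathéodory argument of [3]. It is written out for completeness and we claim no novelty for it. No result from these papers is used without proof.

Section 2 fixes the algorithm and the definitions, section 3 contains the proofs, and section 4 concludes.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $P_\Omega$ is the projection onto $\Omega$, and $r_+=\max\{r,0\}$. We put $\varphi=g^th$.

## 2. Basic concepts

We collect all constraints other than $\varphi\le0$ in one list $\mathcal C$ of scalar functions, in which repeated functions count separately. It consists of

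- the *equalities* $c=-H_i$, read as $c(x)=0$;
- the *inequalities* $c=-G_i,\ g_i,\ h_i$, read as $c(x)\ge0$;
- the finite *bounds* $c=x_i-\ell_i,\ u_i-x_i$, which are also inequalities $c(x)\ge0$.

Multipliers are indexed by the members of $\mathcal C$. The penalized constraints, that is, all but the bounds, form the sublist $\mathcal P$.

### 2.1. Augmented Lagrangian methods

Take $\rho>0$ and multiplier estimates $\mu_c$ ($c\in\mathcal P$) and $\mu_0$, with $\mu_0\ge0$ and $\mu_c\ge0$ for inequalities. Define

$$
a_c=\begin{cases}\mu_c-\rho c(x)&\text{for equalities},\\ (\mu_c-\rho c(x))_+&\text{for inequalities},\end{cases}
\qquad \sigma=(\mu_0+\rho\varphi(x))_+ .
$$

The Powell–Hestenes–Rockafellar augmented Lagrangian and its gradient in $x$ are

$$
L_\rho=f+\frac1{2\rho}\Big(\sum_{c\in\mathcal P}a_c^2+\sigma^2\Big),\qquad
\nabla L_\rho=\nabla f-\sum_{c\in\mathcal P}a_c\nabla c+\sigma\nabla\varphi .
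$$

For $\varepsilon>0$, the *approximate $\varepsilon$-Hessian* of [2, 6] is

$$
\nabla^2_\varepsilon L_\rho=\nabla^2f-\sum_{c\in\mathcal P}a_c\nabla^2c+\sigma\nabla^2\varphi+\rho\sum_{c\in\mathcal P_\varepsilon}\nabla c\,\nabla c^t+z\rho\,\nabla\varphi\,\nabla\varphi^t. \tag{1}
$$

Here $\mathcal P_\varepsilon$ consists of the equalities and of the inequalities in $\mathcal P$ with $\mu_c-\rho c(x)\ge-\varepsilon\sqrt\rho$. Likewise, $z=1$ if $\mu_0+\rho\varphi(x)\ge-\varepsilon\sqrt\rho$, and $z=0$ otherwise.

**Algorithm 1** (ALGENCAN-SECOND). Fix $\gamma>1$, $\tau\in(0,1)$, $\rho_1>0$, and positive sequences $\varepsilon_k,\varepsilon_k^{\rm grad},\varepsilon_k^{\rm hess}$ tending to zero. For $k=1,2,\dots$ do the following.

*Step 1.* Choose estimates $\mu^k$, with the signs above, from a bounded set independent of $k$.

*Step 2.* Find $x^k\in\Omega$ such that

$$
\big\|P_\Omega\big(x^k-\nabla L_{\rho_k}(x^k,\mu^k)\big)-x^k\big\|\le\varepsilon_k^{\rm grad} \tag{2}
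$$

and, for every $d$ orthogonal to the gradients of the bounds active at $x^k$,

$$
d^t\,\nabla^2_{\varepsilon_k}L_{\rho_k}(x^k,\mu^k)\,d\ge-\varepsilon_k^{\rm hess}\|d\|^2. \tag{3}
$$

*Step 3.* Let $R_k$ be the largest of the numbers $|H_i(x^k)|$, $|\min\{-\varphi(x^k),\mu_0^k/\rho_k\}|$, and $|\min\{c(x^k),\mu_c^k/\rho_k\}|$ for the inequalities $c\in\mathcal P$. Set $\rho_{k+1}=\rho_k$ if $k>1$ and $R_k\le\tau R_{k-1}$. Otherwise set $\rho_{k+1}=\gamma\rho_k$.

This is [6, Algorithm 2] in our notation. Our $\varepsilon_k$ is called $\varepsilon_k^{\rm fun}$ there, and (3) is the eigenvalue test on the reduced Hessian, written as a quadratic form on the free variables. The inner solver that produces $x^k$ plays no role. Omitting (3) gives ALGENCAN.

### 2.2. Stationarity concepts and constraint qualifications for MPCC

Let $x^*$ be feasible, and put

$$
\mathcal A=\{c\in\mathcal C\mid c(x^*)=0\},\qquad I_0=\{i\mid g_i(x^*)=h_i(x^*)=0\}.
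$$

Let $\mathcal E\subset\mathcal A$ consist of the equalities and of the active member of each pair $(g_i,h_i)$ with $i\notin I_0$.

**Definition 2.1.** A vector $\lambda=(\lambda_c)_{c\in\mathcal C}$ has *W-signs* if $\lambda_c=0$ for $c\notin\mathcal A$, and $\lambda_c\ge0$ whenever $c$ is a bound or one of the $-G_i$. Such a vector has

- *C-signs* if $\lambda_{g_i}\lambda_{h_i}\ge0$ for all $i\in I_0$;
- *M-signs* if, for all $i\in I_0$, either $\lambda_{g_i}\lambda_{h_i}=0$ or $\lambda_{g_i},\lambda_{h_i}>0$;
- *S-signs* if $\lambda_{g_i},\lambda_{h_i}\ge0$ for all $i\in I_0$.

The point $x^*$ is *W-, C-, M-, or S-stationary* if $\nabla f(x^*)=\sum_c\lambda_c\nabla c(x^*)$ for some $\lambda$ with the corresponding signs.

Thus S-signs mean that $\lambda$ vanishes outside $\mathcal A$ and is nonnegative on $\mathcal A\setminus\mathcal E$. They imply M-signs.

**Definition 2.2** (see [17]). *MPCC-LICQ* holds at $x^*$ if the gradients $\nabla c(x^*)$, $c\in\mathcal A$, are linearly independent.

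**Definition 2.3** (see [11]). Let $\mathcal B\subset\mathcal E$ index a basis of $\operatorname{span}\{\nabla c(x^*)\mid c\in\mathcal E\}$. *MPCC-RCPLD* holds at $x^*$ if there is a neighborhood $\mathcal N$ of $x^*$ with two properties.

(i) The rank of $\{\nabla c(x)\}_{c\in\mathcal E}$ is constant on $\mathcal N$.

(ii) If $\mathcal J\subset\mathcal A\setminus\mathcal E$ and $\sum_c y_c\nabla c(x^*)=0$ for some $y\ne0$ that has M-signs and vanishes outside $\mathcal B\cup\mathcal J$, then $\{\nabla c(x)\}_{c\in\mathcal B\cup\mathcal J}$ is linearly dependent for all $x\in\mathcal N$.

## 3. Convergence results for MPCCs

Let $\{x^k\}$ be generated by ALGENCAN or ALGENCAN-SECOND, and let $x^*=\lim_{k\in K}x^k$ be feasible. All limits are taken along $K$, and all relations are meant for large $k\in K$. We usually drop the index $k$, and a function written without an argument is evaluated at $x^k$.

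Exchanging the names of $g_i$ and $h_i$ for one index $i$ changes neither the problem, nor the algorithm, nor the definitions. We may therefore assume that

$$
g(x^*)=0. \tag{4}
$$

We first translate (2) into a multiplier relation. Put $\hat x=P_\Omega(x^k-\nabla L_\rho)$. Since $\hat x$ is a projection onto a box, $\hat x-(x^k-\nabla L_\rho)=\sum a_c\nabla c$, where the sum runs over the bounds active at $\hat x$ and $a_c\ge0$. By (2), $\hat x-x^k\to0$, so these bounds belong to $\mathcal A$. Set $a_c=0$ for the other bounds.

Next let $c\in\mathcal P\setminus\mathcal A$, so that $c(x^*)>0$. Then $\mu_c/\rho\to0$. This is clear if $\rho\to\infty$, and otherwise it holds because Step 3 forces $R_k\to0$. Hence $a_c=\rho(\mu_c/\rho-c)_+=0$. Altogether,

$$
\nabla f-\sum_{c\in\mathcal A}a_c\nabla c+\sigma\nabla\varphi\to0,\qquad a_c=0\ \text{ for }c\notin\mathcal A,\qquad a_c\ge0\ \text{ for inequalities}. \tag{5}
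$$

As in [14], define the *MPCC multipliers*

$$
\lambda_{g_i}=a_{g_i}-\sigma h_i,\qquad \lambda_{h_i}=a_{h_i}-\sigma g_i,\qquad \lambda_c=a_c\ \text{ for all other }c.
$$

Since $\nabla\varphi=\sum_i(h_i\nabla g_i+g_i\nabla h_i)$, relation (5) gives

$$
\nabla f-\sum_{c\in\mathcal C}\lambda_c\nabla c\to0. \tag{6}
$$

We begin with what follows from first order information alone.

**Theorem 3.1.** *Let $x^*=\lim_{k\in K}x^k$ be a feasible accumulation point of ALGENCAN or ALGENCAN-SECOND.*

(a) *If $\liminf_{k\in K}\sigma_k<\infty$ and MPCC-RCPLD holds at $x^*$, then $x^*$ is S-stationary.*

(b) *If MPCC-LICQ holds at $x^*$, then $\{\lambda^k\}_{k\in K}$ converges to a vector $\bar\lambda$ with C-signs, and $\nabla f(x^*)=\sum_c\bar\lambda_c\nabla c(x^*)$.*

(c) *In the situation of* (b), *if $j\in I_0$ and $\bar\lambda_{g_j}<0$, then $\sigma\to\infty$, $\rho\to\infty$, and $\sqrt\rho\,h_j\to\infty$. The same holds with $g_j$ and $h_j$ exchanged.*

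*Proof of* (a). Shrink $K$ so that $\sigma$ is bounded. By (4), all terms of $\sigma\nabla\varphi$ then tend to zero, except possibly $\sigma h_i\nabla g_i$ with $i\notin I_0$, and for these $g_i\in\mathcal E$. So (5) shows that $\nabla f(x^*)$ is the limit of vectors $w$ that are combinations of the $\nabla c$, $c\in\mathcal A$, with nonnegative coefficients outside $\mathcal E$.

The gradients indexed by $\mathcal B$ remain independent at $x^k$, so by (i) they span those indexed by $\mathcal E$. Thus

$$
w=\sum_{c\in\mathcal B\cup\mathcal J}y_c\nabla c,\qquad \mathcal J\subset\mathcal A\setminus\mathcal E,\qquad y_c\ge0\ \text{ for }c\in\mathcal J .
$$

Choose such a representation with $\mathcal J$ minimal. Its gradients are independent. Indeed, a linear relation among them would involve $\mathcal J$, and subtracting a suitable multiple of it would cancel one $y_c$, $c\in\mathcal J$, while keeping the others nonnegative.

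Shrink $K$ again so that $\mathcal J$ is fixed, and extend $y$ by zeros, so that it has S-signs. If $\|y\|\to\infty$ along a subsequence, a limit point of $y/\|y\|$ is a relation as in (ii), which contradicts the independence at $x^k$. Hence $y$ is bounded, and any of its limit points shows that $x^*$ is S-stationary.

*Proof of* (b) *and* (c). Let $D$ be the matrix with columns $\nabla c(x^k)$, $c\in\mathcal A$. By MPCC-LICQ, the columns $p_c$ of $D(D^tD)^{-1}$ are well defined and converge. They form a dual basis: for $b,c\in\mathcal A$,

$$
\nabla b^{\,t}p_c=1\ \text{ if }b=c,\qquad \nabla b^{\,t}p_c=0\ \text{ otherwise}. \tag{7}
$$

*The multipliers converge.* Put $\theta=1+\|\lambda\|$. Since $\mu_{g_i},\mu_0\ge0$, the definitions of $a_{g_i}$ and $\sigma$ give $a_{g_i}g_i\le\mu_{g_i}g_i$ and $\sigma\varphi\ge\mu_0\varphi$. As $g\to0$, $\varphi\to0$, and $\mu$ is bounded, we obtain

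$$
\begin{aligned}
\sigma g_ih_i&=(a_{g_i}-\lambda_{g_i})g_i\le(\mu_{g_i}-\lambda_{g_i})g_i=o(\theta)\qquad(i=1,\dots,m),\\
\sum_{i=1}^m\sigma g_ih_i&=\sigma\varphi\ge\mu_0\varphi=o(\theta).
\end{aligned} \tag{8}
$$

If $m$ numbers are each at most $\eta\ge0$ and their sum is at least $-\eta$, then they all lie in $[-m\eta,\eta]$. Therefore

$$
\sigma g_ih_i=o(\theta)\qquad(i=1,\dots,m). \tag{9}
$$

By (4) and (5), the only multipliers outside $\mathcal A$ that can be nonzero are $\lambda_{h_i}=-\sigma g_i$ with $h_i(x^*)>0$. Dividing (9) by $h_i$ shows that they are $o(\theta)$. Taking the inner product of (6) with $p_c$, we get

$$
\lambda_c=o(\theta)\quad(c\notin\mathcal A),\qquad \lambda_c=\nabla f^tp_c+o(\theta)\quad(c\in\mathcal A). \tag{10}
$$

Hence $\theta=O(1)+o(\theta)$. So $\theta$ is bounded, and every $o(\theta)$ above tends to zero. By (10), $\lambda$ converges to a vector $\bar\lambda$, which has W-signs by (5) and (10). By (6), $\nabla f(x^*)=\sum_c\bar\lambda_c\nabla c(x^*)$. By (9), $\sigma\varphi\to0$.

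*Signs.* Let $j\in I_0$ and $\bar\lambda_{g_j}<0$. For some $\delta>0$,

$$
\sigma h_j=a_{g_j}-\lambda_{g_j}\ge a_{g_j}+\delta\ge\delta. \tag{11}
$$

Since $h_j\to0$, we have $\sigma\to\infty$. Then $\sigma=\mu_0+\rho\varphi\le2\rho\varphi$, so that $\rho\to\infty$ and

$$
\sigma^2/\rho\le2\sigma\varphi\to0 .
$$

Now (11) gives $\sqrt\rho\,h_j\ge\delta\sqrt\rho/\sigma\to\infty$, which is (c). In particular $a_{h_j}=0$. Moreover, $-\rho g_j\le a_{g_j}\le\sigma h_j$ by (11), and so

$$
\lambda_{h_j}=-\sigma g_j\le(\sigma^2/\rho)\,h_j\to0 .
$$

Thus $\bar\lambda_{h_j}\le0$. The argument is symmetric in $g_j$ and $h_j$, so $\bar\lambda$ has C-signs. $\square$

We now add the second order test and obtain the main result.

**Theorem 3.2.** *Let $\{x^k\}$ be generated by ALGENCAN-SECOND for* (MPCC), *and let $x^*=\lim_{k\in K}x^k$ be feasible.*

(a) *If $\liminf_{k\in K}\big(\mu_0^k+\rho_kg(x^k)^th(x^k)\big)<\infty$ and MPCC-RCPLD holds at $x^*$, then $x^*$ is S-stationary.*

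(b) *If MPCC-LICQ holds at $x^*$, then $x^*$ is M-stationary.*

*Proof.* Part (a) is Theorem 3.1(a). For (b), suppose that the vector $\bar\lambda$ of Theorem 3.1(b) does not have M-signs. Since it has C-signs, there is $j\in I_0$ with $\bar\lambda_{g_j}<0$ and $\bar\lambda_{h_j}<0$. Put $\mathcal A'=\mathcal A\setminus\{g_j,h_j\}$.

By Theorem 3.1(c), $\sigma\to\infty$, $\rho\to\infty$, and $\sqrt\rho\,c\to\infty$ for $c=g_j,h_j$. The last limit also holds for $c\notin\mathcal A$, since then $c(x^*)>0$. Hence $(\mu_c-\rho c)/\sqrt\rho\to-\infty$ for all $c\in\mathcal P\setminus\mathcal A'$, and consequently

$$
a_{g_j}=a_{h_j}=0,\qquad \mathcal P_{\varepsilon_k}\subset\mathcal A'. \tag{12}
$$

With the dual basis (7), define

$$
\alpha=\sigma\nabla\varphi^tp_{g_j},\qquad \beta=\sigma\nabla\varphi^tp_{h_j},\qquad d=\beta\,p_{g_j}-\alpha\,p_{h_j}.
$$

Taking the inner product of (5) with $p_{g_j}$, and using (12) and (10), gives $\alpha=-\nabla f^tp_{g_j}+o(1)\to-\bar\lambda_{g_j}>0$. In the same way, $\beta\to-\bar\lambda_{h_j}>0$. So $d$ is bounded, and by construction

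$$
\nabla\varphi^td=0,\qquad \nabla c^td=0\ \ (c\in\mathcal A'),\qquad \nabla g_j^td=\beta,\qquad \nabla h_j^td=-\alpha .
$$

The bounds active at $x^k$ belong to $\mathcal A'$, so (3) applies to $d$. By (12), the last two terms of (1) vanish on $d$. Expanding $\nabla^2\varphi$ in the remaining terms, and noting that $g_i\in\mathcal A'$ for $i\ne j$ by (4), we find

$$
\begin{aligned}
d^t\nabla^2_{\varepsilon_k}L_\rho\,d
&=d^t\Big(\nabla^2f-\sum_{c\in\mathcal P}\lambda_c\nabla^2c\Big)d+2\sigma\sum_{i=1}^m(\nabla g_i^td)(\nabla h_i^td)\\
&=O(1)-2\sigma\alpha\beta\ \to\ -\infty .
\end{aligned}
$$

This contradicts (3). $\square$

*Remark 1.* Theorem 3.2 contains [6, Theorem 3.2], including its extensions to box and general constraints in [6, Remark 2 and section 3.1]. There, part (b) is stated with the extra hypothesis $\varepsilon_k=O(1/\sqrt{\rho_k})$. That hypothesis is used because the case analysis in [6] gives $\mu_{g_j}-\rho g_j\to-\infty$ without a rate. Theorem 3.1(c) shows that the divergence is faster than $\sqrt\rho$. In fact, the proof above uses only that $\{\varepsilon_k\}$ and $\{\varepsilon_k^{\rm hess}\}$ are bounded.

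*Remark 2.* The quantities in the proof can be followed on the introductory example of [6], where $f=\frac12[(x_1-1)^2+(x_2-1)^2]$, $g=x_1$, and $h=x_2$. For $\mu=0$ and $r\in(0,1)$, the point $(r,r)$ is stationary for $L_\rho$ with $\rho=(1-r)/r^3$, and $\sigma=(1-r)/r$. As $r\downarrow0$, both MPCC multipliers tend to $-1$, while $\sigma^2/\rho=r(1-r)\to0$ and $\sqrt\rho\,r\to\infty$. The direction in the proof is $d=(1-r)(1,-1)$. For bounded $\varepsilon$ and small $r$, it gives $d^t\nabla_\varepsilon^2L_\rho\,d=2(1-r)^2(1-\sigma)$, which tends to $-\infty$.

## 4. Conclusions

Under MPCC-LICQ, the analysis of a feasible accumulation point reduces to the two inequalities (8) and a dual basis of the active gradients. Together they give convergence of the MPCC multipliers, the Clarke sign condition, and an explicit direction along which the second order test fails unless the point is M-stationary. The constraint qualifications are the same as in [6]. The tolerance of the approximate Hessian, however, need not be tied to the penalty parameter.
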